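# JOLT: Mass-Covering Inference from Mode-Seeking Encoders in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-sampling estimators of the log marginal likelihood are accurate only if the encoder covers the posterior, yet training with the evidence lower bound (ELBO) lets it drop modes. We prove that an amortized encoder proposes the dropped modes at nearby inputs. Consider a Gaussian variational autoencoder with $k$ latent variables and an $O(1)$-Lipschitz decoder, whose ELBO is within $D$ nats of the ideal value, where $1\le D\le k$. Adding noise to the input and output of the encoder gives a proposal with forward KL divergence $O(\sqrt{kD})$, whatever the dimension of the data. This yields posterior samples, and accurate and exactly unbiased estimates of the log marginal likelihood, at cost $\exp O(\sqrt{kD})$. No bound on the moments of the importance weights is assumed. We prove an analogous result for arbitrary priors and calibrated encoders, and show that its exponent is optimal among black-box methods. It also applies to entropy-regularized policies for random combinatorial problems.

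## 1 Introduction

A latent variable model is easy to sample from, but its marginal likelihood is a high-dimensional integral. The usual remedy is to train an encoder that approximates the posterior and to use it as an importance sampling proposal. This gives the IWAE bounds (Burda et al., 2016) and the SUMO estimator (Luo et al., 2020), which is designed to remove their bias.

The number of samples such estimators need is governed by the forward divergence $\mathrm{KL}(\text{posterior}\,\|\,\text{encoder})$ (Chatterjee & Diaconis, 2018). The ELBO controls the reverse divergence. An encoder that ignores half of the posterior loses only $\log 2$ nats of ELBO, and no number of its samples will find the missing half. Luo et al. (2020) train the encoder to reduce the variance of their estimator, but leave that variance unbounded in theory. Later estimators assume the required moments of the weights. This leaves a basic question: *does a good ELBO make accurate inference possible at all?*

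For a single observation, a good ELBO says nothing about where the missing modes are. In this work we show that amortization changes the answer. An encoder is a function of the observation, and concentration of measure prevents it from ignoring a mode at all nearby observations. Querying it at randomly perturbed inputs therefore recovers the posterior. We call the resulting proposal JOLT (Jittered Observation and LaTent).

The cost of inference becomes exponential in the geometric mean of the excess training loss and the size of the problem. In particular, a loss of $o(1)$ per latent dimension gives inference in subexponential time. The cost is not polynomial, and for models with bounded decoders we prove that no black-box method improves the exponent by more than a constant factor.

## 2 Preliminaries

### 2.1 Latent variable models

We write $\gamma$ for the standard Gaussian measure in any dimension, and $C$ for absolute constants that may change between occurrences. We consider three classes of joint laws $P$ for an observation $x\in\mathbb R^d$ and a latent variable $z$.

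**(A) Gaussian autoencoders.** Here $z\sim N(0,I_k)$ and $x=\mu(z)+\varepsilon$, with independent $\varepsilon\sim N(0,I_d)$. The decoder $\mu$ is $L$-Lipschitz and $\mu(0)=0$. An affine change of $x$ reduces any offset and noise level $\sigma$ to this form, with $L$ measured in units of $\sigma$.

**(B) Arbitrary priors.** Here $z$ has any prior and $x=\mu(z)+\varepsilon$, where $\mu$ is measurable and $|\mu(z)|\le R$.

**(C) Random objectives.** Here $x\sim N(0,I_d)$ is a problem instance, $z$ lies in a finite set, and $p(z|x)\propto e^{\langle x,\mu(z)\rangle}$ with $|\mu(z)|\le R$.

Densities in $z$ are taken relative to the prior in (A) and (B), and to the uniform law in (C). We write
$$p(z|x)=w(x,z)/Z(x).$$
In (A) and (B), $w=p(x|z)$ and $Z(x)=p(x)$ is the marginal likelihood. In (C), $w=e^{\langle x,\mu(z)\rangle}$ and $Z(x)$ is the normalized partition function.

### 2.2 Training latent variable models

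An encoder is a jointly measurable density $q(z|x)$, defined for every $x$. Let $Q$ be the law of $(x,z)$ when $x\sim p_{\rm train}$ and $z\sim q(\cdot|x)$. Our measure of training quality is
$$D=\mathrm{KL}(Q\|P)=\mathrm{KL}(p_{\rm train}\|p)+\mathbb E_{p_{\rm train}}\mathrm{KL}\big(q(\cdot|x)\,\|\,p(\cdot|x)\big).$$
In (A) and (B), this is the amount by which the average ELBO falls short of the negative entropy of $p_{\rm train}$. If the encoder is trained on samples from the model, it is the average ELBO gap.

We call the encoder *calibrated* if $z$ has the same marginal law under $Q$ and $P$.

### 2.3 Gaussian jitter

For $0<s\le 1/2$, let
$$T_s(u,\cdot)=N\big(\sqrt{1-s}\,u,\ sI\big).$$
This Ornstein–Uhlenbeck kernel is reversible with respect to $\gamma$. A *jitter* $(x',z')$ of $(x,z)$ applies $T_s$ to both coordinates in class (A). In classes (B) and (C), it applies $T_s$ to $x$ and sets $z'=z$.

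## 3 JOLT: Mass-covering proposals for latent variable models

### 3.1 Jittering the encoder

Given $x$, the JOLT proposal draws $x'\sim T_s(x,\cdot)$ and then $z'\sim q(\cdot|x')$. It returns $z\sim T_s(z',\cdot)$ in class (A), and $z=z'$ otherwise. By reversibility, its density is
$$\tilde q(z|x)=\mathbb E\,q(z'|x'),$$
where the expectation is over a jitter of $(x,z)$.

We say that $(x,z)$ is **$B$-covered** if its jitter satisfies
$$\Pr\big[q(z'|x')\ge e^{-B}p(z|x)\big]\ge e^{-B}.$$
This implies $\tilde q(z|x)\ge e^{-2B}p(z|x)$.

**Theorem 1.** *Consider a model of class (A) and any encoder. For $0<s\le1/2$ and $t\ge D+3$, a pair $(x,z)\sim P$ is $B$-covered with probability at least $1-2e^{-t}$, where*
$$B=C(1+L)^2\Big(sk+\frac ts\Big).$$
*With $s=\min\{1/2,\sqrt{(D+1)/k}\}$,*
$$\mathbb E_{x\sim p}\,\mathrm{KL}\big(p(\cdot|x)\,\|\,\tilde q(\cdot|x)\big)\le C(1+L)^2\Big(\sqrt{k(D+1)}+D+1\Big).$$

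The posterior may have exponentially many modes, and the encoder need not be continuous. The bound does not involve $d$.

For the other two classes the guarantee holds separately for each latent value. Define
$$D_z=-\log \mathbb E_P\Big[\min\Big\{1,\frac{q(z|x)}{p(z|x)}\Big\}\ \Big|\ z\Big].$$

**Theorem 2.** *Consider a model of class (B) or (C) and any encoder. Fix $z$, $0<s\le1/2$ and $t\ge D_z+2$. For $x\sim P(\cdot|z)$, the pair $(x,z)$ is $B$-covered with probability at least $1-2e^{-t}$, where*
$$B=C\Big(sR^2+\frac ts\Big).$$
*If the encoder is calibrated, then $\mathbb E_PD_z\le D+1$, and $s=\min\{1/2,\sqrt{D+1}/R\}$ gives*
$$\mathbb E_{x\sim p}\,\mathrm{KL}\big(p(\cdot|x)\,\|\,\tilde q(\cdot|x)\big)\le C\big(R\sqrt{D+1}+D+1\big).$$

Some condition like calibration is needed for arbitrary priors. One can duplicate every latent value and let the encoder use only the first copy, which costs $\log2$ nats and hides the second copy at every input.

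The proofs are in Appendices A.2 and A.3. The pairs on which the encoder is large enough have probability about $e^{-D}$, so a typical pair lies within distance $O(\sqrt D)$ of them. Proximity alone does not suffice, because that set can be very thin and the jitter travels much farther than $\sqrt D$. We bound the probability of landing in it by an entropy argument.

### 3.2 From coverage to the marginal likelihood

The density $\tilde q$ is itself an integral. Algorithm 1 replaces it with an average that includes the jitter that generated the sample.

> **Algorithm 1: one JOLT importance weight.** *Input:* $x$, $s$, $K$.
> 1. Draw $z$ from the JOLT proposal, and call the intermediate pair $(x_1',z_1')$.
> 2. Draw independent jitters $(x'_j,z'_j)$ of $(x,z)$ for $j=2,\dots,K$.
> 3. Return $z$ and $W=w(x,z)/\hat q$, where $\hat q=K^{-1}\sum_{j=1}^K q(z_j'|x_j')$.

Let $\bar W$ be the average of $J$ independent weights, and put
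$$\eta(x)=\mathbb E\big|\bar W/Z(x)-1\big|.$$

**Corollary 3.** *Suppose $(x,z)\sim P$ is $B$-covered with probability at least $1-\delta$, where $0<\delta\le1/e$. Take $K=\lceil e^B\log(1/\delta)\rceil$ and $J=\lceil Ke^B/\delta^2\rceil$. Then $\mathbb E_{x\sim p}\,\eta(x)\le5\delta$. Resampling one of the $J$ draws in proportion to its weight gives a posterior sample with average total variation error at most $7\delta$.*

In class (A), take $t=D+3+\log(1/\delta)$ and optimize $s$. The total number of encoder and decoder evaluations is then at most
$$\exp\Big(C(1+L)^2\big(\sqrt{kt}+t\big)\Big).\tag{1}$$
Sampling from the prior has a cost exponential in the mutual information between $x$ and $z$, which is generally of order $k$. For bounded $L$, the exponent in (1) is $o(k)$ whenever $t=o(k)$.

#### 3.2.1 Removing the remaining bias

Let $\bar W_0,\bar W_1,\dots$ be independent copies of $\bar W$, and let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$. Define
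$$Y=\log\bar W_0+\sum_{n\ge1}\log^+\frac{\bar W_0}{\max_{1\le i\le n}\bar W_i/U_i}.$$
The sum stops at the first $n$ with $\bar W_n/U_n>\bar W_0$.

**Proposition 4.** *Suppose $q>0$ everywhere and $\mathbb E\log W>-\infty$ at $x$. Then $\mathbb EY=\log Z(x)$. The expected number of copies used is at most $1+4/(2-\eta(x))<\infty$. Moreover, $Y=\log\bar W_0$ with probability at least $1-4\eta(x)$.*

Thus $Y$ is exactly unbiased. For most $x$, it is also close to $\log Z(x)$ with high probability, and its expected cost is a constant multiple of the cost in Corollary 3. Both results are proved in Appendix A.4.

### 3.3 The exponent is optimal

A *black-box algorithm* receives $x$ and makes adaptive queries. Each query evaluates the decoder at a latent label, samples the encoder at an arbitrary input, or evaluates the encoder's density. The algorithm then outputs a label.

**Theorem 5.** *Let $16\le D\le(R/256)^2$. There is a model of class (B), with a uniform prior on a finite set, and a calibrated encoder with average ELBO gap at most $D$, with the following property. Relabel the latent values uniformly at random. For every black-box algorithm making at most $\exp(R\sqrt D/512)$ queries, its output law $a(\cdot|x)$ satisfies*
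$$\mathbb E\,\mathrm{KL}\big(p(\cdot|x)\,\|\,a(\cdot|x)\big)\ge \frac{R\sqrt D}{1024},\qquad \mathbb E\,\mathrm{TV}\big(p(\cdot|x),a(\cdot|x)\big)\ge0.9 .$$
*The expectations are over $x\sim p$ and the relabeling.*

The proof is in Appendix A.5. JOLT attains forward divergence $O(R\sqrt D)$ with one query. By Theorem 2, Markov's inequality and Corollary 3, it samples to any constant accuracy with $\exp O(R\sqrt D)$ queries. For calibrated encoders in class (B), in this range of $D$, the worst-case query complexity of posterior sampling is therefore $\exp\Theta(R\sqrt D)$.

## 4 Related Work

SUMO has been improved by multilevel methods (Ishikawa & Goda, 2021; Shi & Cornish, 2021), Taylor expansions (Chopin et al., 2024) and coupled Markov chains (Deligiannidis et al., 2024). Their guarantees are stated in terms of moments of the importance weights, which a good ELBO does not control. Other methods train the encoder with a mass-covering objective (Bornschein & Bengio, 2015; Dieng et al., 2017). We start from the mode-seeking objective and do not retrain.

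Noise at the input of an encoder has been used to enrich or regularize variational families (Im et al., 2017; Shu et al., 2018), and perturbing an objective is the basis of perturb-and-MAP sampling (Papandreou & Yuille, 2011). To our knowledge, no bound on the forward divergence in terms of the reverse one was known for such encoders. Algorithm 1 uses the standard auxiliary-variable weight (Sobolev & Vetrov, 2019; Lew et al., 2022). The stopping rule in Proposition 4 is related to the coupling studied by Deligiannidis et al. (2024) and to inverse binomial sampling (van Opheusden et al., 2020).

The closest ideas come from information theory and cryptography. The blowing-up lemma enlarges a decoding set of small probability to one of probability near one (Ahlswede et al., 1976; Marton, 1986). Liu et al. (2020) replace this enlargement with semigroup smoothing and obtain sharp square-root terms in coding converses. Bogdanov & Rosen (2013) use local perturbations to amplify inverters of local functions. Our upper bounds follow this line of thought. What we add is coverage of an entire posterior density, for joint laws that need not be products, together with the matching query lower bound. The first step of Lemma 6 is a form of the Harnack inequality of Wang (1997).

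## 5 Density modeling

**Inputs from the data distribution.** Corollary 3 concerns inputs drawn from the model, but in class (A) it transfers to $p_{\rm train}$. Fix $\epsilon\in(0,1)$ and take $\delta=e^{-2(D+1)/\epsilon}$. By Markov's inequality, the set $\{x:\eta(x)>5\sqrt\delta\}$ has model probability at most $\sqrt\delta$. Since $\mathrm{KL}(p_{\rm train}\|p)\le D$, its probability under $p_{\rm train}$ is at most
$$\frac{D+\log2}{\log(1/\sqrt\delta)}\le\epsilon .$$
The cost is (1) with $t=O((D+1)/\epsilon)$.

**Hardness of approximating the ELBO.** Consider a sequence of models of class (A), with bounded $L$ and likelihoods computable in time $e^{o(k)}$. Suppose posterior sampling to average total variation $1/2$ requires time $e^{\Omega(k)}$. Then every sequence of encoders that can be sampled and evaluated in time $e^{o(k)}$ has $D=\Omega(k)$, since otherwise (1) would give a faster sampler. Exponential hardness of sampling thus forces a constant ELBO loss per dimension on every tractable variational family.

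**Binary observations.** Suppose $x\in\{0,1\}^d$ has independent coordinates given $z$, with logits bounded by $\lambda$ in absolute value. Let the jitter flip each bit with probability $s\le1/2$. For $t\ge D_z+2$ and $m=\sqrt{2dt}$, the pair $(x,z)$ is $B$-covered with conditional probability at least $1-e^{-t}$, where
$$B=t+2sd+m\big(2\lambda+\log(1/s)\big).$$
Here the classical blowing-up argument suffices. The set $\{x':q(z|x')\ge e^{-t}p(z|x')\}$ has conditional probability at least $e^{-D_z}-e^{-t}\ge e^{-t}$. By McDiarmid's inequality, $x$ is within Hamming distance $m$ of it with probability at least $1-e^{-t}$. The jitter lands on the nearest point with probability at least $s^m(1-s)^d$, and each flip changes $\log p(z|x)$ by at most $2\lambda$.

## 6 Latent variable policies for combinatorial optimization

Luo et al. (2020) use latent variables to improve exploration in quadratic pseudo-Boolean optimization. Consider the Gaussian version of their problem, with reward
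$$r_x(z)=\frac1{\sqrt n}\Big(\sum_i x_i(z_i)+\sum_{i<j}x_{ij}(z_i,z_j)\Big),\qquad z\in\{0,1\}^n,$$
where $x$ lists independent standard Gaussian table entries. The entropy-regularized objective $\beta\,\mathbb E_qr_x+\mathcal H(q)$ is maximized by the Gibbs law $p(z|x)\propto e^{\beta r_x(z)}$. This is class (C) with $R^2\le\beta^2n$, and $D$ is the expected regret of the policy $q$.

Flipping a bit of $z$ permutes the entries of $x$, and these symmetries act transitively on $z$. A policy that commutes with them is calibrated and has constant $D_z\le D+1$. Any policy can be made to commute with them by conjugating it with a random flip, which does not increase $D$ by convexity. Theorem 2 now gives
$$\mathbb E\,\mathrm{KL}\big(p(\cdot|x)\,\|\,\tilde q(\cdot|x)\big)\le C\big(\beta\sqrt{n(D+1)}+D+1\big).$$

At every fixed temperature, a policy with regret $o(n)$ therefore becomes one with forward divergence $o(n)$ after adding a single Gaussian latent layer. This holds even if the original policy visits only one mode of each instance. If the symmetric policy can be sampled and evaluated in polynomial time, Corollary 3 also gives Gibbs samples and the partition function in time $e^{o(n)}$. The same argument covers interactions of any order, with the corresponding value of $R$.

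## 7 Conclusion

We showed that the ELBO of an amortized encoder controls the cost of accurate inference, and identified the optimal black-box exponent for bounded decoders with calibrated encoders.

Our bounds are asymptotic in spirit. Theorem 1 is informative only when $D$ is small compared with $k$, by a factor depending on $L$. We control the error of $Y$ in probability and do not bound its variance. The lower bound concerns class (B), and it remains open whether the geometry of class (A) permits a smaller exponent.

## A Appendix

### A.1 Standard inequalities

Write $H(\alpha)=\mathrm{KL}(\alpha\|\gamma)$, and let $\mathsf W_2$ be the quadratic Wasserstein distance.

**Transport.** A law $\pi$ satisfies $\mathsf T_2(\kappa)$ if $\mathsf W_2(\alpha,\pi)^2\le2\kappa\,\mathrm{KL}(\alpha\|\pi)$ for all $\alpha$. If $\log(d\pi/d\gamma)$ is concave, then $\pi$ satisfies $\mathsf T_2(1)$ (Talagrand, 1996; Otto & Villani, 2000). Conditioning on an upper level set shows that, under $\mathsf T_2(\kappa)$, every 1-Lipschitz $F$ satisfies
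$$\pi\big(F>\mathbb E_\pi F+\sqrt{2\kappa t}\big)\le e^{-t}.\tag{2}$$

**Fisher information.** Let $\pi=f\gamma$ have finite second moment, with $f$ positive and locally Lipschitz and $\mathbb E_\pi|\nabla\log f|^2\le\Lambda^2$. For every $\alpha$ with finite second moment and $0<s\le1/2$,
$$H(\pi)-H(\alpha)\le\Lambda\,\mathsf W_2(\alpha,\pi),\qquad \mathsf W_2(\pi T_s,\pi)\le s\Lambda.\tag{3}$$
The first bound is the HWI inequality. The second holds because the Ornstein–Uhlenbeck flow has speed at most $\Lambda$, and $T_s$ runs it for time $-\frac12\log(1-s)\le s$. See Otto & Villani (2000) and Ambrosio et al. (2008, Chapters 10–11).

**Moments.** For a locally Lipschitz function $F$ of a standard Gaussian vector and $t\ge2$ (Pisier, 1986),
$$\|F-\mathbb EF\|_t\le C\sqrt t\,\big\|\,|\nabla F|\,\big\|_t.\tag{4}$$

### A.2 Hitting a small set by jittering

In this subsection, $\pi=f\gamma$ is as in (3) and satisfies $\mathsf T_2(\kappa)$ with $\kappa\ge1$. Fix $0<s\le1/2$, $t>0$ and $\Delta\ge0$, and put
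$$E=s\Lambda^2+\kappa t/s,\qquad B=3\Delta+18E.$$

**Lemma 6.** *Suppose $\pi(G)\ge e^{-t}$ and $\log f\le H(\pi)+\Delta$ on $G$. Then $T_s(u,G)\ge e^{-B}$ with probability at least $1-e^{-t}$ over $u\sim\pi$.*

*Proof.* Let $\psi(u)=\sqrt{-\log T_s(u,G)}$ and $\rho=\sqrt{1-s}$. We use the identity
$$\psi(u)^2=\min_{\lambda:\ \lambda(G)=1}\mathrm{KL}\big(\lambda\,\|\,T_s(u,\cdot)\big).\tag{5}$$

*Step 1: $\psi$ is $(2s)^{-1/2}$-Lipschitz.* Let $\lambda$ attain the minimum at $u$, and let $m$ be its mean. The Gaussian transport inequality gives $|m-\rho u|\le\sqrt{2s}\,\psi(u)$. Using the same $\lambda$ at $v$,
$$\psi(v)^2\le\psi(u)^2+\frac{\rho\langle m-\rho u,u-v\rangle}{s}+\frac{\rho^2|u-v|^2}{2s}\le\Big(\psi(u)+\frac{|u-v|}{\sqrt{2s}}\Big)^2.$$

*Step 2: $\psi$ is small under a law close to $\pi$.* Let $\pi_G=\pi(\cdot|G)$ and $\alpha=\pi_GT_s$. Since $T_s$ contracts $\mathsf W_2$, the transport inequality and (3) give
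$$\omega:=\mathsf W_2(\alpha,\pi)\le\sqrt{2\kappa t}+s\Lambda.$$
Hence $\omega^2/s\le4E$ and $\Lambda\omega\le2E$.

Draw $b\sim\pi_G$ and then $u\sim T_s(b,\cdot)$. By reversibility, the law of $b$ given $u$ has density
$$\frac{(d\pi_G/d\gamma)(b)}{(d\alpha/d\gamma)(u)}$$
relative to $T_s(u,\cdot)$. This law is concentrated on $G$, so (5) gives
$$\mathbb E_\alpha\psi^2\le H(\pi_G)-H(\alpha).$$
The assumptions on $G$ imply $H(\pi_G)\le H(\pi)+\Delta+t$, and (3) implies $H(\alpha)\ge H(\pi)-\Lambda\omega$. Since $t\le E$, we obtain
$$\mathbb E_\alpha\psi^2\le\Delta+3E.$$

*Step 3: transfer to $\pi$.* By Step 1,
$$\mathbb E_\pi\psi\le\mathbb E_\alpha\psi+\omega/\sqrt{2s}\le\sqrt{\Delta+3E}+\sqrt{2E}.$$
By (2), $\psi$ exceeds its mean by more than $\sqrt{\kappa t/s}\le\sqrt E$ with probability at most $e^{-t}$. Outside this event, $\psi^2\le3(\Delta+6E)=B$. ∎

**Lemma 7.** *Let $g\ge0$ and $\ell$ be measurable, with $\mathbb E_\pi\min\{1,ge^{-\ell}\}\ge e^{2-t}$. Suppose each of $\log f$ and $\ell$ is within $\Delta$ of its mean with probability at least $1-e^{-t}$. Then, with probability at least $1-2e^{-t}$ over $u\sim\pi$,*
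$$T_s\big(u,\{u':g(u')\ge e^{\ell(u)-B}\}\big)\ge e^{-B}.$$

*Proof.* The set $\{g\ge e^{\ell-t}\}$ has probability at least $(e^2-1)e^{-t}$. Intersect it with $\{\log f\le H(\pi)+\Delta\}$ and $\{\ell\ge\mathbb E\ell-\Delta\}$ to obtain $G$. Then $\pi(G)\ge(e^2-3)e^{-t}\ge e^{-t}$.

With probability at least $1-2e^{-t}$, both $T_s(u,G)\ge e^{-B}$ and $\ell(u)\le\mathbb E\ell+\Delta$ hold. In that case, every $u'\in G$ satisfies
$$\log g(u')\ge\ell(u)-2\Delta-t\ge\ell(u)-B.\qquad∎$$

### A.3 Proofs of Theorems 1 and 2

**From the ELBO to overlap.** Put $\phi=\log^+\big(p(z|x)/q(z|x)\big)$. Since $\log^+y\le y$, we have $\mathbb E_Q\phi\le1$. The Gibbs variational inequality gives
$$-\log\mathbb E_P\min\Big\{1,\frac{q(z|x)}{p(z|x)}\Big\}=-\log\mathbb E_Pe^{-\phi}\le\mathrm{KL}(Q\|P)+\mathbb E_Q\phi\le D+1.\tag{6}$$
Conditionally on $z$, the same inequality gives
$$D_z\le\mathrm{KL}\big(Q(\cdot|z)\,\|\,P(\cdot|z)\big)+\mathbb E_Q[\phi\,|\,z].$$
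For a calibrated encoder, averaging over $z$ and using the chain rule yields $\mathbb E_PD_z\le D+1$.

**Coverage in class (A).** We apply Lemma 7 on $\mathbb R^{d+k}$ with $\pi=P$, $g=q(z|x)$ and $\ell=\log p(z|x)$. Its overlap hypothesis follows from (6), because $t\ge D+3$.

The law $P$ is the image of $\gamma$ under the bijection $(\varepsilon,z)\mapsto(\mu(z)+\varepsilon,z)$, which is $(1+L)$-Lipschitz. So $P$ satisfies $\mathsf T_2(\kappa)$ with $\kappa=(1+L)^2$.

Its density relative to $\gamma$ satisfies
$$\log f=\langle x,\mu(z)\rangle-\tfrac12|\mu(z)|^2,\qquad\nabla_x\log f=\mu(z),\qquad\nabla_z\log f=\mu'(z)^{\top}\varepsilon ,$$
where $\mu'$ is the Jacobian, defined almost everywhere. We have $|\mu(z)|\le L|z|$. Given $z$, the vector $\mu'(z)^\top\varepsilon$ is a centered Gaussian in $\mathbb R^k$ with covariance at most $L^2I$. We may therefore take $\Lambda^2=2L^2k$, and the lengths of both gradients have $t$-th moment norm at most $L\sqrt{k+t}$.

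Next,
$$\ell=\log f-\log\frac{p(x)}{\gamma(x)},\qquad \nabla_x\log\frac{p(x)}{\gamma(x)}=\mathbb E[\mu(z)|x].$$
By Jensen's inequality, the last vector obeys the same moment bound. Passing to the Gaussian coordinates $(\varepsilon,z)$ multiplies gradient lengths by at most $1+L$. By (4) and Markov's inequality, the concentration hypothesis of Lemma 7 holds with
$$\Delta=CL(1+L)\sqrt{t(k+t)}\le C(1+L)^2(sk+t/s).$$
Lemma 7 now gives the value of $B$ in Theorem 1.

**Coverage in classes (B) and (C).** Fix $z$ and apply Lemma 7 on $\mathbb R^d$, with $\pi=P(\cdot|z)$, $g(x)=q(z|x)$ and $\ell(x)=\log p(z|x)$. Its overlap hypothesis is exactly $t\ge D_z+2$.

In both classes $\nabla\ell=\mu(z)-\mathbb E[\mu|x]$, so $\ell$ is $2R$-Lipschitz. In (B), $\log f=\langle x,\mu(z)\rangle-|\mu(z)|^2/2$. In (C), $\log f$ equals $\ell$ up to a constant, and it is concave because $\log Z$ is convex. So in both cases $\log f$ is concave and $2R$-Lipschitz.

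We may take $\kappa=1$ and $\Lambda=2R$. By (2), we may take $\Delta=4R\sqrt t\le2(sR^2+t/s)$. Lemma 7 gives the value of $B$ in Theorem 2.

**Forward divergences.** On a $B$-covered pair, $\log\big(p(z|x)/\tilde q(z|x)\big)\le2B$. For fixed $s$, the bound $B$ is affine in $t$ and fails with probability at most $2e^{-t}$. Integrating this tail in class (A) bounds the average forward divergence by
$$C(1+L)^2\big(sk+(D+1)/s\big).$$
In the other classes, integrating conditionally on $z$ gives $C(sR^2+(D_z+1)/s)$, which we average using $\mathbb E_PD_z\le D+1$. Substituting the stated values of $s$ completes both proofs. ∎

### A.4 Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Fix $x$ and write $Z=Z(x)$. Let $\Pi$ be the law under which $z\sim p(\cdot|x)$ and the $K$ jitters of $(x,z)$ are conditionally independent.

Shuffle the indices in Algorithm 1, which does not change $(z,W)$. By reversibility, the law of the algorithm then has density $\hat q/p(z|x)=Z/W$ relative to $\Pi$. For every event $A$ of the shuffled variables,
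$$\mathbb E\big[(W/Z)\mathbf 1_A\big]=\Pi\big(A\cap\{\hat q>0\}\big).\tag{7}$$

Put $h=Ke^B$ and $\theta(x)=\Pi\big(\hat q<p(z|x)/h\big)$. If $(x,z)$ is $B$-covered, then with probability at least $1-(1-e^{-B})^K\ge1-\delta$, some jitter has $q(z_j'|x_j')\ge e^{-B}p(z|x)$. Hence $\mathbb E_x\theta(x)\le2\delta$.

By (7), the variable $(W/Z)\mathbf 1\{W/Z\le h\}$ has mean $1-\theta$ and variance at most $h$. The remaining part of $W/Z$ has mean at most $\theta$. Therefore
$$\eta(x)\le\sqrt{h/J}+2\theta(x)\le\delta+2\theta(x),$$
and $\mathbb E_x\eta(x)\le5\delta$.

For a set $S$ of latent values, let $\bar W_S$ be the average of the weights multiplied by $\mathbf 1\{z\in S\}$. Since $\bar W_S\le\bar W$,
$$\big|\bar W_S/\bar W-\bar W_S/Z\big|\le|\bar W/Z-1|.$$
By (7), $\mathbb E\bar W_S/Z\ge p(S|x)-\theta$. The resampled point thus lies in $S$ with probability at least $p(S|x)-\theta-\eta$. The total variation error is at most $\theta+\eta$, whose average is at most $7\delta$. ∎

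**Proposition 4.** Since $q>0$, (7) gives $\mathbb E\bar W=Z$. Also $\log\bar W$ is integrable, by Jensen's inequality and the assumption on $\log W$.

Let $m(y)=\mathbb E\min\{\bar W,y\}$. Then $\Pr(\bar W/U>y)=m(y)/y$, and $m'(y)=\Pr(\bar W>y)$ almost everywhere. With $M_n=\max_{1\le i\le n}\bar W_i/U_i$,
$$Y-\log\bar W_0=\int_0^{\bar W_0}\#\{n\ge1:M_n\le y\}\,\frac{dy}y .$$
The count is independent of $\bar W_0$ and has mean $y/m(y)-1$. By Tonelli's theorem,
$$
\begin{aligned}
\mathbb E[Y-\log\bar W_0]&=\lim_{a\downarrow0}\int_a^\infty\Pr(\bar W>y)\Big(\frac1{m(y)}-\frac1y\Big)dy\\
&=\lim_{a\downarrow0}\Big(\log Z-\log\frac{m(a)}a-\mathbb E\log\max\{\bar W,a\}\Big)\\
&=\log Z-\mathbb E\log\bar W.
\end{aligned}
$$
The last step uses $m(a)/a\to\Pr(\bar W>0)=1$. This proves unbiasedness.

The expected number of copies is $1+\mathbb E[\bar W/m(\bar W)]$. Both $m(y)$ and $y/m(y)$ are nondecreasing, so $y/m(y)\le\max\{y,Z\}/m(Z)$. The expected number is therefore at most $1+2Z/m(Z)$, and $m(Z)/Z=1-\eta/2>0$.

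Finally, the correction is nonzero with probability $\mathbb E(1-\bar W_1/\bar W_0)_+$. For $a,b>0$, considering the cases $b\ge1/2$ and $b<1/2$ shows that $(1-a/b)_+\le2|a-1|+2|b-1|$. Applying this to $\bar W_1/Z$ and $\bar W_0/Z$ bounds the probability by $4\eta$. ∎

### A.5 Proof of Theorem 5

Put $b=\sqrt D$, so that $4\le b\le R/256$. We take $d$ even and sufficiently large. All limits are as $d\to\infty$, with $R$ and $b$ fixed.

**The model.** A latent value is a pair $z=(u,v)\in\{\pm1\}^d\times\{\pm1\}^d$ satisfying $u_{2j-1}v_{2j-1}=-u_{2j}v_{2j}$ for every $j$. The prior is uniform and $\mu(z)=Ru/\sqrt d$. For an input $x$, define
$$\xi_x=\langle x,u\rangle/\sqrt d,\qquad\zeta_x=\langle x,v\rangle/\sqrt d .$$
The posterior density is proportional to $e^{R\xi_x}$. We write $\mathbb E_0$ for expectation under the prior, and note that
$$\mathbb E_0e^{\lambda\xi_x}\le e^{\lambda^2|x|^2/(2d)}.\tag{8}$$

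Call $x$ *regular* if $\big||x|^2/d-1\big|\le d^{-1/4}$ and $\|x\|_\infty\le d^{1/4}$. An input drawn from the model is regular with probability tending to one.

Under the prior, $(\xi_x,\zeta_x)$ is a sum of $d/2$ independent centered vectors, with total covariance $(|x|^2/d)I_2$. By Lindeberg's theorem, it converges to $N(0,I_2)$ uniformly over regular $x$. By (8), exponential tilting passes to the limit. Thus $\mathbb E_0e^{R\xi_x}\to e^{R^2/2}$, and the posterior law of $(\xi_x,\zeta_x)$ converges to $N((R,0),I_2)$.

**The encoder.** Define
$$V(x)=\{\xi_x\le R+b,\ \zeta_x\ge b\},\qquad S(x)=\{\xi_x\ge R-2,\ \zeta_x\le2\}.$$
Let $\Phi$ be the standard normal distribution function. We have $\Phi(b)(1-\Phi(b))>2e^{-b^2}$ and $\Phi(2)^2>0.95$. So for large $d$ and regular $x$,
$$p(V(x)|x)\ge2e^{-b^2},\qquad\mathbb E_0\big[e^{R\xi_x}\mathbf 1_{V(x)}\big]\ge e^{R^2/2-b^2},\qquad p(S(x)|x)\ge0.95.\tag{9}$$

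Let $q(\cdot|x)$ be the posterior conditioned on $V(x)$ if $x$ is regular, and the prior otherwise. The ELBO gap is at most $b^2-\log2$ at regular inputs. At other inputs it is at most $R^2|x|^2/(2d)$ by (8), and these contribute $o(1)$ to the average. The average gap is thus at most $D$.

Sign flips of coordinates, and swaps within the pairs $\{2j-1,2j\}$, preserve the construction and act transitively on latent values. The encoder is therefore calibrated.

**Every query rarely finds $S(x)$.** Fix a regular $x$ and put $\epsilon=2e^{-Rb/256}$. By (8), the prior probability of $S(x)$ is at most $e^{-R^2/4}\le\epsilon/2$. We claim that
$$q(S(x)|x')\le\epsilon\quad\text{for every }x'.\tag{10}$$
This is clear if $x'$ is not regular. Otherwise, let $\delta^2=|x-x'|^2/d$ and
$$N=\mathbb E_0\big[e^{R\xi_{x'}}\mathbf 1_{V(x')\cap S(x)}\big].$$

*Far queries: $\delta^2\ge8b/R$.* On $V(x')\cap S(x)$ we have $\xi_{x'}\le\xi_x+b+2\le\xi_x+3b/2$. Also $|x+x'|^2/d\le4-\delta^2+o(1)$. By (8),
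$$N\le e^{3Rb/4}\,\mathbb E_0e^{R\xi_{x+x'}/2}\le\exp\Big(\frac{R^2}2-\frac{Rb}4+o(1)\Big).$$

*Near queries: $\delta^2<8b/R$.* On $V(x')\cap S(x)$ we have $\zeta_{x'}-\zeta_x\ge b/2$. Given $u$, this difference is a sum of independent random signs whose squared coefficients total at most $2\delta^2$. By Hoeffding's inequality, the event has conditional probability at most $e^{-Rb/128}$. Hence
$$N\le\exp\Big(\frac{R^2}2-\frac{Rb}{128}+o(1)\Big).$$

In both cases, divide by the second bound in (9) and use $b^2\le Rb/256$. This proves (10).

**Adaptive algorithms.** Reveal the full pair $(u,v)$ behind each label that the algorithm queries, receives or outputs. This only helps the algorithm, and it determines the answers to decoder and density queries.

Given the history, the pair behind an unrevealed label is uniform among the unrevealed pairs. For large $d$, these are at least half of all pairs, so such a label belongs to $S(x)$ with probability at most $\epsilon$. By (10), the same bound holds for each encoder sample.

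Let $y=Rb/512\ge8$. With at most $e^y$ queries, a union bound gives
$$\mathbb E\,a(S(x)|x)\le(e^y+1)\epsilon\le4e^{-y},$$
where the expectation is over the relabeling. Since $p(S(x)|x)\ge0.95$ and $x$ is regular with probability tending to one, the total variation claim follows.

Data processing gives
$$\mathrm{KL}\big(p(\cdot|x)\,\|\,a(\cdot|x)\big)\ge p(S(x)|x)\log\frac1{a(S(x)|x)}-\log2.$$
By Jensen's inequality, the average divergence is at least
$$0.94(y-\log4)-\log2\ \ge\ \frac y2=\frac{R\sqrt D}{1024}.\qquad∎$$
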